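# COMPONENT RISK OF ESTIMATORS THAT RETAIN A FIXED FRACTION OF THE JAMES-STEIN SAVING

Claude

*Autonomous unpublished manuscript*

## Summary

The mean of a $p$-variate normal distribution with identity covariance, $p\ge3$, is to be estimated under quadratic loss. We ask how small the maximum component risk can be if the estimator retains, at every parameter point, a fraction $s$ of the saving in total risk achieved by the James-Stein rule. It is at least $1+C_ps^2$, where $C_p$ is given by an isoperimetric problem and lies between $\frac3{16}(1-2/p)^3$ and $\frac3{16}$. For each $p$ this constant is best possible as $s\to0$. For each fixed $s\in(0,1)$, the least maximum component risk converges as $p\to\infty$ to a limit determined by a univariate problem. The limit behaves like $1+3s^2/16$ as $s\to0$ and like $2\log\frac1{1-s}$ as $s\to1$. In the latter case the estimators of Alam and Mitra need at least about $1/(1-s)$.

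*Key words and phrases:* Component risk, isoperimetric ratio, limited translation, minimax estimator, restricted Bayes rule.

## 1. Introduction

The estimator of James and Stein [10] has smaller total risk than the maximum likelihood estimator (MLE), but its maximum component risk (MCR) is about $p/4$ for large $p$. Efron and Morris [5] reduced the MCR by limiting the distance through which a coordinate is moved. Alam and Mitra [1] proposed other estimators, $\eta$ and $\eta^+$, for this purpose. They judged them by the MCR and by the fraction of the James-Stein saving retained at the origin, and they gave a condition for minimaxity.

This paper asks how far such results can be improved when all estimators are allowed. An estimator is minimax when the retained fraction is nowhere negative. We therefore consider the fraction at every parameter point, and write $M_p(s)$ for the least MCR among estimators for which it never falls below $s$.

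The truncated estimator of Stein [12], studied further by Dey and Berger [4], retains a positive fraction everywhere, as its risk formula shows. The closest lower bounds that we know are univariate. Hodges and Lehmann [9] minimized a Bayes risk under a bound on the maximum risk. Bickel [2] treated the prior concentrated at a point and found the logarithmic rate that appears below. Koenker and Gu [11] have recently computed such rules and proved consistency of empirical Bayes versions. These univariate results do not require a saving at every point of $R^p$. We shall see that this requirement is asymptotically free as $s\to1$ in the limit of large $p$, but multiplies the excess of the MCR over 1 by an unbounded factor as $s\to0$.

Section 2 contains the definitions. In Section 3 we bound $M_p(s)$ from below and show that the bound is sharp for fixed $p$ as $s\to0$. In Section 4 we find the limit of $M_p(s)$ as $p\to\infty$. In the same limit we also solve the problem in the form considered in [1], that of maximizing the saving at the origin among minimax estimators with a given MCR. Section 5 compares $\eta$ and $\eta^+$ with these bounds, and shows that seven MCR values tabulated in [1] cannot be attained by any estimator. Three lemmas are proved in the Appendix. Our constructions are existence proofs, and we do not find $M_p(s)$ exactly when both $p$ and $s$ are fixed.

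## 2. Relative saving and maximum component risk

Let $X$ be distributed as $N_p(\theta,I)$, and put $Z=X-\theta$ and $S=|X|^2$. The saving of an estimator $\delta=X-g(X)$ over the MLE in the $i$-th component is

$$\Delta_i(\theta)=1-E(\delta_i-\theta_i)^2=E(2Z_ig_i-g_i^2).\tag{2.1}$$

If $g_i$ is Lipschitz, Stein's identity [12] gives $\Delta_i=EU_i$, where $U_i=2\partial_ig_i-g_i^2$. The saving is concave in $g_i$. In particular, $cg_i$ saves at least $c\Delta_i$ for $0\le c\le1$.

The total saving is $\Delta=\sum\Delta_i$, and the MCR is $M(\delta)=\sup_{i,\theta}(1-\Delta_i(\theta))$. The total saving of the James-Stein estimator is $J(\theta)=(p-2)^2E(1/S)$. Define

$$s(\delta,\theta)=\frac{\Delta(\theta)}{J(\theta)},\qquad s_*(\delta)=\inf_\theta s(\delta,\theta),\qquad M_p(s)=\inf\{M(\delta):s_*(\delta)\ge s\}.$$

The index used in [1] is $s(\delta,0)$, and $\delta$ is minimax if and only if $s_*(\delta)\ge0$.

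We have $E(1/S)=E(p-2+2N)^{-1}$, where $N$ is Poisson with mean $|\theta|^2/2$. Thus $J$ is a continuous decreasing function of $|\theta|$. Moreover (see Casella and Hwang [3]),

$$\frac{(p-2)^2}{p-2+|\theta|^2}\le J(\theta)\le\frac{p(p-2)}{p+|\theta|^2}.\tag{2.2}$$

The first inequality is Jensen's. The second follows from the identity $1=(p-2)E(p-2+2N)^{-1}+|\theta|^2E(p+2N)^{-1}$ and the inequality $(p-2)(p+2N)\le p(p-2+2N)$.

We also need a bound on the bias, obtained by the method of Hodges and Lehmann [8] and valid for every $p\ge1$. Suppose that $M(\delta)\le1+D^2$, where $D\ge0$. Let $b(t)$ be $Eg_i$ as a function of $\theta_i=t$, with the other coordinates fixed. Since $b'=E(Z_ig_i)$, (2.1) gives

$$-D^2\le\Delta_i\le2b'-b^2.$$

If $b(t_0)>D$, then $b'\ge cb^2$ on $[t_0,\infty)$ for some $c>0$, so $b$ becomes infinite at a finite point. This is impossible. The same argument applies to $-b(-t)$. Hence

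$$|Eg_i|\le D,\qquad\int_I\Delta_i\,d\theta_i\le4D\quad\text{for every bounded interval }I.\tag{2.3}$$

## 3. Least maximum component risk in a fixed dimension

For a compact set $A\subset R^p$ of positive volume, let $|A_i|$ be the $(p-1)$-dimensional volume of its projection $A_i$ along the $i$-th axis. Put

$$\kappa_p=\sup_A\frac{\int_AJ(\theta)\,d\theta}{\sum_{i=1}^p|A_i|},\qquad C_p=\frac{\kappa_p^2}{16}.\tag{3.1}$$

THEOREM 3.1. *Let $p\ge3$. Then*

(i) *$M_p(s)\ge1+C_ps^2$ for $0<s\le1$;*

(ii) *$\frac3{16}(1-2/p)^3\le C_p\le\frac3{16}$;*

(iii) *$M_p(s)=1+(C_p+o(1))s^2$ as $s\to0$.*

PROOF. (i) Apply Steiner symmetrization to $A$ along the $j$-th axis. That is, replace each nonempty section parallel to this axis by the centred closed interval of the same measure. The new set is compact. The integral of $J$ does not decrease, and $A_j$ is unchanged.

For $i\ne j$, a section of the new $A_i$ in direction $j$ is a union of centred intervals, none longer than the measure of the corresponding section of the old $A_i$. So $|A_i|$ does not increase. The operation also preserves the property of being closed under a decrease of $|\theta_i|$. After symmetrizing along each axis in turn, we may therefore assume in (3.1) that all sections of $A$ parallel to an axis are intervals.

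If $s_*(\delta)\ge s$ and $M(\delta)\le1+D^2$, then (2.3) gives, for such a set,

$$s\int_AJ\le\sum_i\int_A\Delta_i\le4D\sum_i|A_i|.$$

Hence $D\ge\kappa_ps/4$.

(ii) Take $A=[-c,c]^p$ with $c^2=3(p-2)/p$. The average of $|\theta|^2$ over $A$ is $p-2$. By (2.2) and Jensen's inequality, the average of $J$ is at least $(p-2)/2$. Hence $\kappa_p\ge c(p-2)/p=\sqrt3(1-2/p)^{3/2}$.

For the upper bound, put $\mu=|\theta|^2/p$ and, for $\theta\ne0$,

$$F_i(\theta)=\frac{p-2}{p}\cdot\frac{(3\mu-\theta_i^2)^+}{2\mu(1+\mu)}.$$

Then $\sum F_i\ge(p-2)/(1+\mu)\ge J$. On a line parallel to the $i$-th axis and missing the origin, $\mu=m+\theta_i^2/p$ with $m>0$. For $p\ge4$, replacing $\mu$ by $m$ in the denominator gives

$$\int F_i\,d\theta_i\le\frac{p-2}{\sqrt{p(p-3)}}\cdot\frac{2\sqrt{3m}}{1+m}\le\sqrt3.$$

For $p=3$ we have $F_i\le m/\{2(1+m)(m+\theta_i^2/3)\}$, whose integral is $\pi\sqrt{3m}/\{2(1+m)\}<\sqrt3$. Thus $\int_AJ\le\sqrt3\sum|A_i|$ for every $A$.

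(iii) *Construction.* Fix $\kappa>\kappa_p$ and $0<a\le1/(36p)$. Put

$$q(t)=(1+t^2)^{-3/4},\qquad\sigma(t)=\int_0^tq,\qquad Q(x)=\sum_iq(x_i),\qquad K=\frac\kappa4+3a^2.$$

Then $|\sigma|\le3$. Since $|(\log q)'|\le3/4$,

$$q(X_i)\le q(\theta_i)e^{|Z|},\qquad Eq(X_i)\ge q(\theta_i)e^{-3E|Z_i|/4}\ge\tfrac12q(\theta_i).\tag{3.2}$$

By (2.2), $a^2Q/4\ge J$ outside some ball. Lemma 1 of the Appendix, applied to this ball, gives nonnegative $f_i\in C_c^\infty$ with

$$\sup\int f_i\,d\theta_i<\kappa,\qquad\sum_if_i+\tfrac14a^2Q\ge J\quad\text{on }R^p.\tag{3.3}$$

Let $h_i$ be the function given by Lemma 2 for $f_i$ and $\gamma=a^2/2$, and put $H_i(x)=h_i(x)+a^2\sigma(x_i)$. By (3.2) and Lemma 2(c),

$$2E\,\partial_iH_i(X)\ge f_i(\theta)+\tfrac12a^2q(\theta_i).\tag{3.4}$$

In the rest of this proof, $C$ denotes constants that do not depend on $s$, $x$ or $\theta$. Lemma 2(a) gives

$$|\partial_iH_i|\le Cq(x_i),\qquad H_i^2+3a|H_i|\le K^2+3aK+Cq(x_i).\tag{3.5}$$

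Off the support of $h_i$ we have $|H_i|\le3a^2$. On that support, $Q$ is bounded away from zero by Lemma 2(b). Therefore

$$\sum_i(H_i^2+3a|H_i|)\le18pa^3+CQ\le\tfrac12a^2+CQ.\tag{3.6}$$

For $0<s<1$ define the estimator by

$$g=s\chi H+k,\qquad\chi(x)=\frac1{1+a^2s^2|x|^2},\qquad k(x)=a^2s^2\chi(x)\,x.$$

The first term produces the required saving at bounded distances. The second is a Stein-type term, which pays for damping the first at distances of order $1/s$.

*Risk.* Direct calculation gives $|\nabla\chi|\le as\chi$, $|k|\le as/2$, and

$$2\partial_ik_i-k_i^2\ge-3a^2s^2,\qquad\sum_i(2\partial_ik_i-k_i^2)\ge(2p-5)a^2s^2\chi\ge a^2s^2\chi.\tag{3.7}$$

Expanding $U_i$, we obtain

$$U_i\ge2s\chi\,\partial_iH_i+(2\partial_ik_i-k_i^2)-s^2\chi\,(H_i^2+3a|H_i|).\tag{3.8}$$

Also $|\chi(X)/\chi(\theta)-1|\le as|Z|e^{|Z|}$. With (3.2), (3.4) and (3.5), this yields

$$2E(\chi\,\partial_iH_i)\ge\chi(\theta)\{f_i(\theta)+(\tfrac12a^2-Cs)q(\theta_i)\},\qquad E\{\chi(X)q(X_i)\}\le C\chi(\theta)q(\theta_i).$$

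Now take expectations in (3.8). For small $s$, the errors of the form $Cs^2\chi(\theta)q(\theta_i)$ total at most $\frac14a^2s\chi(\theta)q(\theta_i)$. Using (3.5) and (3.7) for a single component, we get

$$\Delta_i(\theta)\ge-s^2(K^2+3aK+3a^2).\tag{3.9}$$

Using (3.3), (3.6) and (3.7) for the sum, we get

$$\Delta(\theta)\ge s\chi(\theta)J(\theta)+\tfrac12a^2s^2E\chi(X).$$

By Jensen's inequality, $E\chi(X)\ge\chi(\theta)/2$. By (2.2),

$$s(1-\chi(\theta))J(\theta)=a^2s^3|\theta|^2J(\theta)\chi(\theta)\le p^2a^2s^3\chi(\theta).$$

Thus $\Delta\ge sJ$ everywhere if, in addition, $s\le1/(4p^2)$. It follows from (3.9) that

$$\limsup_{s\to0}\frac{M_p(s)-1}{s^2}\le K^2+3aK+3a^2.$$

Let $a\to0$ and $\kappa\to\kappa_p$, and apply (i). ∎

## 4. Least maximum component risk for large $p$

Let $Y$ be distributed as $N(t,1)$, and put $d_\psi(t)=1-E(Y-\psi(Y)-t)^2$. For $D>0$, let $\Psi_D$ be the set of measurable $\psi$ with $d_\psi\ge-D^2$ everywhere. Let $\mathcal G_\mu$ be the set of distributions on the line with second moment at most $\mu$. Define

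$$W_D(\mu)=\inf_{G\in\mathcal G_\mu}\ \sup_{\psi\in\Psi_D}\int d_\psi\,dG,\qquad w_D(\mu)=(1+\mu)W_D(\mu),\qquad w_*(D)=\inf_{\mu\ge0}w_D(\mu).\tag{4.1}$$

The inner supremum is the restricted Bayes problem of [9], and $w_D(0)$ is the value of Bickel's problem [2]. The choices $\psi=0$ and $G=N(0,\mu)$ show that $0\le w_D\le1$. We write $W^\psi(\mu)=\inf_{G\in\mathcal G_\mu}\int d_\psi\,dG$ and $[y]_D=\max(-D,\min(y,D))$.

THEOREM 4.1. *Fix $D>0$.*

(i) *For every $p\ge3$, every estimator with $M(\delta)\le1+D^2$ satisfies*

$$s(\delta,0)\le\frac p{p-2}\,w_D(0),\qquad s_*(\delta)\le\Big(\frac p{p-2}\Big)^2w_*(D).$$

(ii) *There are estimators $\delta^{(p)}$, whose $i$-th component depends only on $X_i$ and $S$, such that $M(\delta^{(p)})\le1+D^2$ and*

$$s(\delta^{(p)},\theta)\ge w_D(|\theta|^2/p)-o(1)$$

*as $p\to\infty$, uniformly in $\theta\in R^p$.*

PROOF. (i) We use the standard reduction by a product prior. Let $\theta_1,\dots,\theta_p$ be independent with distribution $G\in\mathcal G_\mu$. Let $\psi_i(X_i)$ be the average of $g_i(X)$ over the marginal distribution of the other observations. By Jensen's inequality,

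$$d_{\psi_i}(t)\ge E(\Delta_i(\theta)\mid\theta_i=t)\ge-D^2.$$

Hence $E\Delta(\theta)\le p\sup_{\Psi_D}\int d_\psi\,dG$. By (2.2), $EJ(\theta)\ge(p-2)^2/\{p(1+\mu)\}$, which gives the second bound. For the first, take $\mu=0$ and use $J(0)=p-2$.

(ii) *Construction.* Fix $\gamma\in(0,1)$ and $L\ge\max(1,2/(\gamma D^2))$. By Lemma 3 and compactness, there are $\psi_1,\dots,\psi_n\in\Psi_D\cap C_c^\infty$ and a smooth partition of unity $\xi_0,\dots,\xi_n$ on $[0,\infty)$ such that $\xi_0=0$ on $[0,L]$, $\xi_0=1$ on $[2L,\infty)$, and

$$(1+\mu)W^{\psi_j}(\mu)\ge w_D(\mu)-\gamma\quad\text{whenever }j\ge1,\ \mu\ge0,\ \xi_j(1+\mu)>0.\tag{4.2}$$

Put $V=S/p$ and

$$g_i=\sum_{j=0}^n\xi_j(V)g_i^j,\qquad g_i^0=[X_i/V]_D,\qquad g_i^j=\psi_j(X_i)\quad(j\ge1).$$

Constants below do not depend on $p$ or $\theta$. Let $U_i^j=2\partial_ig_i^j-(g_i^j)^2$. By convexity of the square,

$$U_i\ge\sum_j\xi_j(V)U_i^j-Cp^{-1}|X_i|\,1(V\le2L).\tag{4.3}$$

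The subtracted term is at most $Cp^{-1/2}$, and its sum over $i$ is at most $C\,1(V\le2L)$.

For $j\ge1$, $U_i^j$ is a bounded function of $X_i$ with mean $d_{\psi_j}(\theta_i)$. For $j=0$,

$$\partial_ig_i^0=\Big(\frac1V-\frac{2X_i^2}{pV^2}\Big)1(|X_i|<DV),$$

and at most $p/(D^2V)$ coordinates satisfy $|X_i|\ge DV$. Hence, when $V\ge L$,

$$U_i^0\ge-D^2\Big(1+\frac4p\Big),\qquad\sum_iU_i^0\ge\frac pV\Big(1-\gamma-\frac4p\Big).\tag{4.4}$$

*Component risk.* In (4.3), replace $U_i^0$ by its constant lower bound. Each function $\xi_j(|x|^2/p)$ has Lipschitz constant $O(p^{-1/2})$. So replacing $X_i$ by $\theta_i$ inside the weights changes the expectation by $O(p^{-1/2})$. The weights are then independent of $X_i$, and we obtain

$$\Delta_i(\theta)\ge-D^2-O(p^{-1/2}).\tag{4.5}$$

*Total risk.* Put $\mu=|\theta|^2/p$ and $\bar U^j=p^{-1}\sum_iU_i^j$. From (4.3) and (4.4),

$$\frac{1+\mu}p\Delta\ge\Big(1-\gamma-\frac4p\Big)E\frac{(1+\mu)\xi_0(V)}V+(1+\mu)\sum_{j\ge1}E\{\xi_j(V)\bar U^j\}-\frac{C(1+\mu)}pP(V\le2L).\tag{4.6}$$

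Here $EV=1+\mu$ and $\operatorname{Var}V\le4(1+\mu)/p$.

Suppose first that $1+\mu\le4L$. The functions $\xi_j(v)$ and $\xi_0(v)/v$ are Lipschitz, so we may replace $V$ by $1+\mu$ in them at a cost $O(p^{-1/2})$. The empirical distribution of the $\theta_i$ belongs to $\mathcal G_\mu$, so $E\bar U^j\ge W^{\psi_j}(\mu)$. By (4.2) and $w_D\le1$, the right side of (4.6) is at least $w_D(\mu)-\gamma-O(p^{-1/2})$.

Suppose next that $1+\mu>4L$. Chebyshev's inequality gives $(1+\mu)P(V\le2L)\le16/p$, so the last two terms of (4.6) are $O(1/p)$. Moreover,

$$E\frac{(1+\mu)\xi_0(V)}V\ge E\Big\{\Big(2-\frac V{1+\mu}\Big)1(V>2L)\Big\}\ge1-2P(V\le2L).$$

The right side of (4.6) is therefore at least $1-\gamma-O(1/p)$.

By (2.2), $(1+\mu)J/p$ lies between $(1-2/p)^2$ and 1. In both cases, then, $s(\delta,\theta)\ge w_D(\mu)-\gamma-O(p^{-1/2})$. Multiplying $g$ by a constant $1-O(p^{-1/2})$ preserves this bound and removes the error in (4.5). Finally, let $\gamma$ tend to zero sufficiently slowly with $p$. ∎

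THEOREM 4.2. *The function $w_*$ is continuous and strictly increasing from $(0,\infty)$ onto $(0,1)$. For fixed $0<s<1$,*

$$\lim_{p\to\infty}M_p(s)=M_\infty(s):=1+\{w_*^{-1}(s)\}^2.$$

*Moreover,*

$$M_\infty(s)-1\sim\frac{3s^2}{16}\quad(s\to0),\qquad M_\infty(s)\sim2\log\frac1{1-s}\quad(s\to1).$$

PROOF. Here $Z=Y-t$, and $\bar\Phi$ is the standard normal tail probability.

*Large $D$.* The limited translation rule $\psi(y)=[cy]_D$ of [5], with $c>0$, belongs to $\Psi_D$ because $2\psi'-\psi^2\ge-D^2$. It also satisfies

$$2\psi'-\psi^2\ge2c-c^2y^2-2c\{1-D(|y|-D/c)\}\,1(|y|>D/c).$$

The expected contribution of either tail to the subtracted term is $2c\bar\Phi(z)(1-Dm(z))$, where $z=D/c\mp t$ and $m(z)=E(Z-z\mid Z>z)$.

The function $m$ is decreasing. For $z>0$ it satisfies $m(z)\ge z/(z^2+2)$, which is a restatement of $E\{(Z-z)^+\}^3\ge0$. If $D\ge3$, it follows that $Dm(z)\ge1$ for $z\le D-1$. Each tail therefore contributes at most $2c\bar\Phi(D-1)$, whatever the value of $t$. Taking $c=1/(1+\mu)$ gives

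$$w_*(D)\ge1-4\bar\Phi(D-1)\qquad(D\ge3).\tag{4.7}$$

The converse rate is Bickel's, and we include a short proof. Let $\psi\in\Psi_D$ and $\hat t=Y-\psi(Y)$. Put $t=D+2$ and $z=2\sqrt{\log2t}$. By (2.3), $E_t\hat t\ge2$. Since $E_t\hat t^2\le4t^2$ and $\bar\Phi(z)\le(2t)^{-2}$, the event $Y>t+z$ contributes at most 1 to this expectation. On its complement, the likelihood ratio of $t$ to 0 is at most $e^{t^2/2+tz}$. Hence $E_0\hat t^2\ge e^{-t^2/2-tz}$, and

$$w_*(D)\le w_D(0)\le1-e^{-t^2/2-tz}<1.\tag{4.8}$$

By (4.7) and (4.8), both $-\log(1-w_*(D))$ and $-\log(1-w_D(0))$ are asymptotic to $D^2/2$ as $D\to\infty$.

*Small $D$.* Let $G$ be uniform on $[-\sqrt3,\sqrt3]$. Then (2.3) gives

$$w_*(D)\le w_D(1)\le4D/\sqrt3.\tag{4.9}$$

For the reverse inequality, fix $\mu>0$ and $\kappa>\frac43\sqrt{3\mu}$. Choose $f\in C_c^\infty$ with $f(t)\ge(1-t^2/(3\mu))^+$ and $\int f<\kappa$. Then $\int f\,dG\ge2/3$ for all $G\in\mathcal G_\mu$.

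Construct $H=h+a^2\sigma$ from $f$ as in Section 3, now in one dimension. It satisfies (3.4) and $EH^2\le K^2+Cq(t)$. For small $D$, the function $\psi=(D/K)H$ therefore has $d_\psi\ge(D/K)f-D^2$. Thus $\psi\in\Psi_D$ and $W_D(\mu)\ge2D/(3K)-D^2$. Since $K$ can be taken arbitrarily close to $\sqrt{3\mu}/3$,

$$\liminf_{D\to0}\frac{W_D(\mu)}D\ge\frac2{\sqrt{3\mu}}\ge\frac4{\sqrt3\,(1+\mu)}.\tag{4.10}$$

The function $W_D$ is nonincreasing. Applying (4.10) on a fine finite grid gives $\inf_{\mu\le99}w_D(\mu)\ge(4/\sqrt3-o(1))D$.

For the remaining values of $\mu$, take $\psi(y)=[cy]_D$ with $c=\min\{1/(1+\mu),\,D/(2\sqrt{1+\mu})\}$. Under any $G\in\mathcal G_\mu$ we have $P(|cY|>D)\le1/4$. So

$$\int d_\psi\,dG\ge\tfrac32c-c^2(1+\mu)\ge\tfrac12c.$$

Hence $w_D(\mu)\ge\min(1/2,\,5D/2)$ for $\mu\ge99$. Since $5/2>4/\sqrt3$, we conclude with (4.9) that $w_*(D)\sim4D/\sqrt3$ as $D\to0$.

*Conclusion.* Since $d_\psi$ is concave in $\psi$, the inner supremum in (4.1) is a concave nondecreasing function of $D^2$. The same is then true of $w_*$. It tends to 0 as $D\to0$, and it tends to 1 as $D\to\infty$ without reaching 1. It is therefore continuous and strictly increasing.

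For all large $p$, Theorem 4.1 gives $M_p(s)\le1+D^2$ if $w_*(D)>s$, and $M_p(s)\ge1+D^2$ if $w_*(D)<s$. This proves the convergence. The asymptotic formulas follow by inverting those for $w_*$. ∎

Since $w_*(D)>0$, the estimators of Theorem 4.1(ii) are minimax for large $p$. This settles the problem of [1] in the limit.

COROLLARY 4.1. *Fix $D>0$. The supremum of $s(\delta,0)$ over minimax estimators with $M(\delta)\le1+D^2$ tends to $w_D(0)$ as $p\to\infty$. A single sequence of estimators attains this limit and also the largest possible limit $w_*(D)$ of $s_*(\delta)$.*

The two limits differ greatly for small $D$. Since $w_D(0)\ge W_D(\mu)$ for every $\mu$, (4.10) shows that $w_D(0)/D\to\infty$ as $D\to0$, whereas $w_*(D)/D\to4/\sqrt3$. By (4.9), the binding requirement then comes from parameter points with $|\theta|^2$ near $p$, and not from the origin.

## 5. Performance of $\eta$ and $\eta^+$

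The estimator $\eta$ of [1] has components $(1-(p-2)/T_i)X_i$, where $T_i=(\alpha-1)X_i^2+S$ and $\alpha\ge1$. In $\eta^+$ the factor multiplying $X_i$ is replaced by its positive part. By Theorem 5.1 of [1], $\eta^+$ has smaller risk than $\eta$ in every component.

THEOREM 5.1. *For $1\le\alpha\le p/2$,*

$$s_*(\eta)=s_*(\eta^+)=\frac{p^2(p-2\alpha)}{(p-2)(p+\alpha-1)^2}.\tag{5.1}$$

*For $\alpha>p/2$, neither estimator is minimax.*

PROOF. Inequality (4.4) of [1] states that $\eta$ satisfies

$$\Delta\ge\frac{(p-2)(p-2\alpha)}{p+\alpha-1}\,E\sum_i\frac1{T_i}.$$

Since $\sum T_i=(p+\alpha-1)S$, we have $\sum1/T_i\ge p^2/\{(p+\alpha-1)S\}$. For $\alpha\le p/2$, the right side of (5.1) is therefore a lower bound for $s_*(\eta)$, and hence for $s_*(\eta^+)$.

By (4.1) of [1], the saving of $\eta$ is the expectation of

$$(p-2)\sum_i\Big\{\frac2{T_i}-(4\alpha+p-2)\frac{X_i^2}{T_i^2}\Big\}.$$

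This is $1/S$ times a continuous function of $X/|X|$. Take $\theta=(t,\dots,t)$ and let $t\to\infty$. Then $|\theta|^2/S\to1$ in probability, and also in $L^1$, because its mean tends to 1 by (2.2). Evaluating the continuous function on the diagonal shows that $s(\eta,\theta)$ tends to the right side of (5.1), for every $\alpha\ge1$.

The two estimators differ only where $S<p-2$, so their risks differ by an amount exponentially small in $t$. Thus $s(\eta^+,\theta)$ has the same limit. The limit is negative for $\alpha>p/2$. ∎

Now fix $s\in(0,1)$ and define $\beta\in(0,1/2)$ by $(1-2\beta)/(1+\beta)^2=s$. By Theorem 5.1, the requirement $s_*\ge s$ forces $\limsup\alpha/p\le\beta$ as $p\to\infty$. Take $\theta=(\beta^{-1/2},0,\dots,0)$. Along a subsequence on which $\alpha/p\to\beta'\le\beta$, the estimator $\eta^+$ has

$$Eg_1\to E\frac{X_1}{1+\beta'X_1^2}\ge E\frac{X_1}{1+\beta X_1^2}.$$

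The inequality holds because $\theta_1>0$ and the difference of the two functions is odd and nonnegative on the positive axis. As $s\to1$, we have $4\beta\sim1-s$, and the last expectation is asymptotic to $1/(2\sqrt\beta)$. By (2.3),

$$\liminf_{p\to\infty}M(\eta)\ge\liminf_{p\to\infty}M(\eta^+)\ge\frac{1+o(1)}{1-s}\qquad(s\to1).$$

The best possible value, by Theorem 4.2, is asymptotic to $2\log\frac1{1-s}$.

**Numerical results.** Suppose that $s(\delta,0)\ge s$ and $M(\delta)\le1+D^2$. Some component, say the first, has risk at most $r=1-s(p-2)/p$ at the origin. Let $e_1$ be the first unit vector. By (2.3) and the Cauchy-Schwarz inequality,

$$2(1-D)\le E_{e_1}\delta_1-E_{-e_1}\delta_1=2e^{-1/2}E_0(\delta_1\sinh X_1)\le2\sqrt{r\sinh1}.$$

Hence every estimator with $s(\delta,0)\ge s$ satisfies

$$M(\delta)\ge1+\{(1-\sqrt{r\sinh1})^+\}^2.\tag{5.2}$$

Table 1 lists seven MCR values reported for $\eta^+$ in [1] that violate (5.2). They include the value for $p=30$, $s=0.5$, which is quoted there in the comparison with the limited translation rule.

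Table 1. Reported MCR of $\eta^+$ and the lower bound (5.2), rounded down

| $p$ | 16 | 20 | 20 | 30 | 30 | 30 | 30 |
|---|---|---|---|---|---|---|---|
| $s$ at the origin | 0.5 | 0.5 | 0.6 | 0.5 | 0.6 | 0.75 | 0.8 |
| Reported in [1] | 1.010 | 1.008 | 1.008 | 1.000 | 1.001 | 1.074 | 1.141 |
| Lower bound | 1.034 | 1.038 | 1.070 | 1.043 | 1.078 | 1.165 | 1.206 |

## Appendix

### Dividing the saving among the components

The first lemma is an instance of the duality between flows and isoperimetric ratios; compare Strang [13]. We use the supply and demand theorem of Gale [7] in the following form. Finitely many sources have given supplies, and each may ship to certain of finitely many sinks with given capacities. All supplies can be shipped if, for every set of sources, their total supply is at most the total capacity of the sinks available to them.

LEMMA 1. *Let $p\ge3$, $\kappa>\kappa_p$ and $\rho>0$. There are nonnegative $f_1,\dots,f_p\in C_c^\infty(R^p)$ such that $\sum f_i\ge J$ for $|\theta|\le\rho$, and $\sup\int f_i\,d\theta_i<\kappa$ for each $i$.*

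PROOF. Divide $[-\rho-1,\rho+1]^p$ into cubical cells of side $\ell<1$. Call a maximal line of cells parallel to an axis a row. Give each cell $B$ the supply $\int_BJ$, to be shipped to the $p$ rows containing it. Give each row the capacity $\kappa_p\ell^{p-1}$.

If $A$ is a union of cells, the rows available to it have total capacity $\kappa_p\sum|A_i|\ge\int_AJ$. Thus all supplies can be shipped.

On a cell, let $f_i$ be $\ell^{-p}$ times the amount that the cell ships to its row in direction $i$. Let $f_i=0$ outside the cube. Then $\int f_i\,d\theta_i\le\kappa_p$ on almost every line, and on each cell $\sum f_i$ equals the average of $J$.

Convolve the $f_i$ with a smooth probability density supported in the ball of radius $\ell$, and multiply them by a fixed constant in $(1,\kappa/\kappa_p)$. Since $J$ is positive and continuous, the resulting functions have the required properties when $\ell$ is small. ∎

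### Realizing a prescribed saving

LEMMA 2. *Let $p\ge1$ and $\gamma>0$. Let $f\in C_c^\infty(R^p)$ be nonnegative, with $\sup\int f\,d\theta_i<\kappa$. There is a smooth, bounded, Lipschitz function $h$ such that*

(a) *outside a compact set, $|h|\le\kappa/4$ and $\partial_ih=0$;*

(b) *the coordinates other than $x_i$ are bounded on the support of $h$;*

(c) *$2E\,\partial_ih(X)\ge f(\theta)-\gamma/(1+|\theta|^2)$ for all $\theta$.*

PROOF. Take $i=1$, write points as $(t,y)$, and let a bar denote convolution with the standard normal density. The function $F(y)=\int f(t,y)\,dt$ has compact support and maximum less than $\kappa$. Choose $\omega\in C_c^\infty(R^{p-1})$ with $0\le\omega\le1$, equal to 1 on so large a ball that $\kappa\bar\omega\ge F$. If $p=1$, take $\omega=1$.

Let $\nu\in C_c^\infty(R)$ be a probability density, and put

$$u(t,y)=\frac\kappa2\Big(\int_{-\infty}^t\nu-\frac12\Big)\omega(y),\qquad\zeta(t,y)=\frac12\int_{-\infty}^t\{f(r,y)-F(y)\bar\nu(r)\}\,dr.$$

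Then $|u|\le\kappa/4$. The integrand defining $\zeta$ is a Schwartz function with integral zero in $r$, so $\zeta$ belongs to the Schwartz space $\mathcal S$. Also

$$2\partial_1(\bar u+\zeta)=f+(\kappa\bar\omega-F)\bar\nu\ge f.$$

The map $v\mapsto\bar v$ is continuous on $\mathcal S$. Its range is dense, because it contains every Schwartz function with compactly supported Fourier transform. Since $C_c^\infty$ is dense in $\mathcal S$, there is $v\in C_c^\infty$ with

$$2|\partial_1(\bar v-\zeta)(\theta)|\le\gamma/(1+|\theta|^2)\quad\text{for all }\theta.$$

Take $h=u+v$. ∎

### The univariate problem

LEMMA 3. *For $D>0$ and $\mu\ge0$,*

$$W_D(\mu)=\sup\{W^\psi(\mu):\psi\in\Psi_D\cap C_c^\infty\}.$$

*The functions $W_D$ and $W^\psi$, for $\psi\in\Psi_D$, are continuous on $[0,\infty)$.*

PROOF. Constants here depend only on $D$. For $\psi\in\Psi_D$, the triangle inequality gives $E_t\psi^2\le C$ for all $t$. The standard normal density $\varphi$ satisfies $(1+z^2)\varphi(z)\le C\{\varphi(z-1)+\varphi(z+1)\}$. Hence

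$$E_t\{(1+Z^2)\psi(Y)^2\}\le C.\tag{A.1}$$

It follows that $|d_\psi'(t)|=|E_t\{2(Z^2-1)\psi-Z\psi^2\}|\le C$. Rescaling $G$ then gives

$$|W^\psi(\mu)-W^\psi(\mu')|\le C|\sqrt\mu-\sqrt{\mu'}|.\tag{A.2}$$

The set $\mathcal G_\mu$ is convex and weakly compact. The integral $\int d_\psi\,dG$ is affine and weakly continuous in $G$, since $d_\psi$ is bounded and continuous. It is concave in $\psi$ on the convex set $\Psi_D$. Under these conditions the minimax theorem of Fan [6] allows the infimum and supremum in (4.1) to be interchanged. So $W_D=\sup_{\Psi_D}W^\psi$, and continuity follows from (A.2).

It remains to approximate $\psi$. Let $\xi(y)=(1-|y|/\rho)^+$ with $\rho\ge1$. By (A.1), $E_t\{(\xi(Y)-\xi(t))^2\psi(Y)^2\}\le C/\rho^2$. With concavity, this gives

$$d_{\xi\psi}(t)\ge\xi(t)d_\psi(t)-C/\rho.$$

Also $\int(1-\xi)\,dG\le\sqrt\mu/\rho$ on $\mathcal G_\mu$. The function $\xi\psi$ lies in $L^2(dy)$, and a sufficiently close $L^2$ approximation by a member of $C_c^\infty$ changes its saving uniformly by as little as we please.

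For every $\epsilon>0$ we thus obtain $\tilde\psi\in C_c^\infty$ with $d_{\tilde\psi}\ge-D^2-\epsilon$ and $W^{\tilde\psi}(\mu)\ge W^\psi(\mu)-\epsilon$. Multiply $\tilde\psi$ by $D^2/(D^2+\epsilon)$, which puts it in $\Psi_D$, and let $\epsilon\to0$. ∎
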